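# Learning-Augmented Rectangle Streams with Few Oracle Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A heavy hitter oracle reduces the space needed to estimate the $p$-th frequency moment, $p>2$, from $\widetilde O(n^{1-2/p})$ to $\widetilde O(n^{1/2-1/p})$ (Jiang et al., 2020). In a geometric stream, however, an update is a whole $d$-dimensional rectangle, while the oracle answers questions about single points. We ask how many oracle queries a rectangle requires. For nonnegative weights we show that one query suffices, in every fixed dimension. For signed weights we show that $2^{\Theta(d)}$ queries are necessary and sufficient to come within a small polynomial factor of the optimal space. In fixed dimension, an algorithm with at most $2^d/200$ queries per rectangle needs as much space as one with no oracle, up to logarithmic factors. We also determine the space needed when such an algorithm may examine the entire oracle before the stream begins. In fixed dimension our algorithms process a rectangle in polylogarithmic time. This is an exponential improvement over previous bounds, both with and without an oracle.

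## 1 Introduction

Many data streams describe regions rather than individual items. Examples are blocks of addresses, intervals of time, and bounding boxes in a spatial database. A single update may then touch a constant fraction of the universe, and an algorithm cannot afford to process it point by point.

In the *rectangle $F_p$ problem* of Tirthapura & Woodruff (2012), a vector $x$ is indexed by a $d$-dimensional grid with side $\Delta$ and $n=\Delta^d$ points. An update $(R,w)$ adds the integer $w$ to $x_u$ for every point $u$ of the axis-parallel rectangle $R$. The task is to output $(1\pm\epsilon)\|x\|_p^p$ after one pass. For $p>2$, Tirthapura & Woodruff achieve the optimal space $\widetilde O(n^{1-2/p})$, and spend the same amount of time on each rectangle. The later algorithm of Li et al. (2022) for large approximation factors likewise has update time equal to its space.

Hsu et al. (2019) proposed giving a streaming algorithm a learned oracle that predicts which coordinates will be heavy. Jiang et al. (2020) showed that an oracle for the condition $|x_u|^p\ge\|x\|_p^p/\sqrt n$ lowers the space for $F_p$ to $\widetilde O(n^{1/2-1/p})$, and that this is optimal. Their Theorem 23 states the same bound for the space and the update time of rectangle $F_p$. Nagawanshi et al. (2026) extend the space bound to time-decay models.

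The algorithm of Jiang et al. sends heavy and light points to separate estimators. This takes one query for a point update, but they do not say how a rectangle should be divided. Querying all of its points takes up to $n$ queries. Listing the heavy points in advance takes about $\sqrt n$ words, which exceeds the space budget. Since each query is an evaluation of a learned model, it is natural to ask:

*How many times per rectangle must an algorithm consult the oracle in order to obtain the quadratic saving in space?*

The number of predictions has been studied as a resource for caching (Im et al., 2022) and for frequency estimation with point updates (Aamand et al., 2023). In those problems one query per update is trivially enough. We are not aware of earlier work on the question for range updates.

We distinguish two kinds of streams. Let $w_R$ be the total weight of all updates to the rectangle $R$.

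- A stream is *nonnegative* if $w_R\ge0$ for every $R$. Thus rectangles may be inserted and later deleted.
- A *signed* stream has no restriction on the weights. This is the model of Jiang et al.

**Our Results** We answer the question for both kinds of streams. Table 1 lists the bounds.

| Stream | Queries per rectangle | Space | Update time | Reference |
|---|---|---|---|---|
| Signed | $0$ | $\widetilde O(n^{1-2/p})$ | $\widetilde O(n^{1-2/p})$ | Tirthapura & Woodruff (2012) |
| Signed | not counted | $\widetilde O(n^{1/2-1/p})$ | $\widetilde O(n^{1/2-1/p})$ | Jiang et al. (2020) |
| Signed | $0$ | $\widetilde O(n^{1-2/p})$ | $\widetilde O(1)$ | Corollary 4 |
| Nonnegative | $1$ | $\widetilde O(n^{1/2-1/p})$ | $\widetilde O(1)$ | Theorem 6 |
| Signed | $(4k)^d$ | $\widetilde O(n^{1/2-1/p+p/k})$ | $\widetilde O(1)$ | Theorem 8 |
| Signed | $O(\log^d n)$ | $\widetilde O(n^{1/2-1/p})$ | $\widetilde O(1)$ | Theorem 8 |
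| Nonnegative | $\le 1/100$ | $\Omega(n^{1-2/p})$ | any | Theorem 12 |
| Signed | $\le 2^d/200$ | $\Omega(n^{1-2/p})$ | any | Theorem 12 |

Table 1: Bounds for rectangle $F_p$ with $p>2$, $d$ and $\epsilon$ fixed. The lower bounds count queries on average over the stream. If unlimited queries are allowed before the stream, they become $\Omega(\min\{\sqrt n,n^{1-2/p}\})$, which is also tight.

*Fast Updates:* A rectangle changes only polylogarithmically many Haar coefficients. This has been used to track wavelet representations (Cormode et al., 2006) and to compute Gaussian range sums (Meng et al., 2023). For $p>2$ one must also subsample the grid, and a subsampled rectangle is no longer sparse in the Haar basis. We instead leave the rectangle intact and discard the basis functions whose supports miss the sample. This reduces the noise by the same factor as subsampling does.

*Nonnegative Streams:* We query one random point of each rectangle, and treat the whole rectangle as heavy if that point is heavy. Many points are misclassified in this way. We show that the errors are dominated by a convolution of $x$ with a kernel of polylogarithmic mass, so they cost only polylogarithmic factors.

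*Signed Streams:* With cancellations, a single point can be written as a signed sum of $2^d$ rectangles, each of which leaves about $4^d$ equally likely candidates for that point. We interleave many such sums, so that an algorithm with small memory cannot combine their terms. It then needs about $2^d$ queries per rectangle to notice a heavy point. In the other direction, a randomly shifted hierarchy of differences achieves space $n^{1/2-1/p+\gamma}$ with $2^{O(d)}$ queries, for every constant $\gamma>0$ and all $\Delta$ and $d$.

The factors hidden in our $\widetilde O$ bounds are $(1+\log\Delta)^{O(d)}$, whereas those stated in the earlier bounds are polynomial in $d$. With an oracle, some exponential dependence on $d$ is unavoidable. In particular, the bounds in Theorem 23 of Jiang et al. cannot hold for all $p$, $\Delta$ and $d$ if each oracle query takes unit time (Corollary 13). Their results for point updates are unaffected.

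## 2 Preliminaries

**Notation** Logarithms are to base 2. The grid is $G=\{0,\dots,\Delta-1\}^d$ with $\Delta=2^\ell\ge2$. We put $L=(\ell+1)^d$, so that $L\ge 2^d$ and $L\ge1+\log n$. The exponent $p>2$ is a constant and $0<\epsilon\le1/2$. The stream length $m$, the weights and $1/\epsilon$ are at most $\mathrm{poly}(n)$. The notation $\widetilde O$ hides a factor $\mathrm{poly}(L/\epsilon)$, where the polynomial does not depend on $d$. For constant $\epsilon$, this factor is polylogarithmic when $d$ is fixed and is $n^{o(1)}$ whenever $\Delta\to\infty$. We write $x_A$ for $x$ with the entries outside $A$ set to zero.

**Heavy Hitter Oracle** An oracle is a set $H\subseteq G$, and a query reveals whether a given point belongs to $H$. For $\sqrt n\le h\le n$, we call $H$ an *$h$-oracle* if the final vector $x$ satisfies

$$|H|\le h\qquad\text{and}\qquad |x_u|\le\tau:=(h/n)^{1/p}\|x\|_p\quad\text{for all }u\notin H .$$

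The *exact oracle* of Jiang et al. consists of the nonzero coordinates with $|x_u|^p\ge\|x\|_p^p/\sqrt n$. It is a $\sqrt n$-oracle.

The definition also covers their noisy oracle, in which each point is mislabeled with probability at most $\delta$. Take $h=\min\{n,\sqrt n+100\delta n\}$. Fewer than $n/h$ coordinates exceed $\tau$, and the expected number of false positives is at most $\delta n$. By a union bound and Markov's inequality, the noisy oracle is an $h$-oracle with probability at least $0.98$.

**Space and Query Complexity** The space of an algorithm is the number of bits it stores. It uses *$Q$ queries per update* if it makes at most $Qm$ queries while reading a stream of $m$ updates, whatever the answers are. Our algorithms meet their query bounds on every single update and make no other queries.

Our lower bounds charge only for memory kept between updates. They allow a free random string, knowledge of the position in the stream, and unlimited queries after the stream. An algorithm *with preprocessing* may also make unlimited queries before the stream, but what it retains from them counts toward its space.

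We use the following standard sketch. It combines the heavy hitters algorithm of Larsen et al. (2016) with the estimates of CountSketch (Charikar et al., 2002).

**Lemma 1.** *Let $B\ge1$ and $\delta\ge1/\mathrm{poly}(n)$. There is a sketch of a vector $c\in\mathbb Z^n$ under point updates, with space and reporting time $B\cdot\mathrm{polylog}(n)$ and update time $\mathrm{polylog}(n)$, that returns an $O(B)$-sparse vector $\tilde c$. With probability at least $1-\delta$, $\|\tilde c-c\|_\infty\le\|c\|_2/\sqrt B$.*

## 3 Rectangle $F_p$ with Fast Updates

This section reduces rectangle $F_p$ to producing a rough substitute for $x_H$. The proofs are in Section A.

Identify $G$ with $\mathbb F_2^{\log n}$ by writing coordinates in binary. An *affine sample of rate $q=2^{-j}$* is the zero set of a uniformly random affine map $\mathbb F_2^{\log n}\to\mathbb F_2^j$, where $j=O(\log n)$. As in Tirthapura & Woodruff (2012), the algebraic structure lets us intersect the sample with a box quickly. The procedure SampledHaar applies Lemma 1 to those Haar coefficients whose supports meet the sample.

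**Lemma 2.** *Let $f$ be given by a signed rectangle stream, and let $V$ be an independent affine sample of rate $q$. For an integer $B\ge1$ and $\delta\ge 1/\mathrm{poly}(n)$,* SampledHaar *returns a $B$-sparse vector $\tilde f$ such that, with probability at least $1-2\delta$,*

$$\max_{u\in V}|\tilde f_u-f_u|\le3L\sqrt{\frac{q}{\delta B}}\,\|f\|_2 .$$

*The space and reporting time are $\widetilde O(B)$, and the update time is $\widetilde O(1)$.*

**Definition 1.** *For $\Lambda\ge1$, a vector $z$ is a $\Lambda$-proxy if*

$$\|x-z\|_\infty\le\Lambda\tau\qquad\text{and}\qquad\|z\|_2\le\Lambda h^{1/2-1/p}\|x\|_p .$$

By Hölder's inequality, $x_H$ is a $1$-proxy. A general proxy need not be sparse or supported on $H$, and this freedom is what saves queries.

We combine Lemma 2 with precision sampling (Andoni et al., 2011). At low sampling rates we sketch $x$ itself. At high sampling rates only very large entries matter, so we can sketch the proxy instead.

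**Theorem 3.** *Suppose that, along with the input, we receive a rectangle stream whose final vector is a $\Lambda$-proxy. Then we can output $(1\pm\epsilon)\|x\|_p^p$ with probability at least $0.9$, making no queries. The space and reporting time are $\widetilde O(\Lambda^ph^{1-2/p})$, and a rectangle of either stream takes $\widetilde O(1)$ time.*

Taking $h=n$ and $z=x$ gives a result that needs no oracle.

**Corollary 4.** *Rectangle $F_p$ on signed streams can be solved with $\widetilde O(n^{1-2/p})$ space and reporting time, and $\widetilde O(1)$ update time.*

## 4 Nonnegative Streams

We assign a *probe* $P_R\in R$ to each rectangle. Let $g$ be a $\lceil\log(100n)\rceil$-wise independent hash function from rectangles to $\{0,\dots,n^2-1\}$. The probe $P_R$ is the point of $R$ with lexicographic index $g(R)\bmod|R|$. Thus $\Pr\{P_R=v\}\le2/|R|$ for every $v\in R$.

On the update $(R,w)$ we query $P_R$. If $P_R\in H$, we copy the entire update to the proxy stream. The resulting vector is

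$$z=\sum_{R:\,P_R\in H}w_R\mathbf 1_R .$$

**Lemma 5.** *For a nonnegative stream and an $h$-oracle, $z$ is a $25L^2$-proxy with probability at least $0.98$.*

The proof is in Section B. Together with Theorem 3, it gives the following.

**Theorem 6.** *Given an $h$-oracle, rectangle $F_p$ on nonnegative streams can be solved with probability at least $4/5$ using one query and $\widetilde O(1)$ time per rectangle. The space and reporting time are $\widetilde O(h^{1-2/p})$, which is $\widetilde O(n^{1/2-1/p})$ for the exact oracle.*

## 5 Signed Streams

When weights cancel, a rectangle of large weight may contain only light points, and the rule of Section 4 fails. We therefore rewrite each update in a fixed basis of boxes, in which every coefficient is determined by at most $2^d$ entries of $x$. The basis is a $b$-ary version of the tree of Fenwick (1994). Its division into heavy and light boxes is in the spirit of the Calderón–Zygmund decomposition. The proofs are in Section C.

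Fix an integer $1\le k\le\ell+1$ and let $b=\lceil(2\Delta)^{1/k}\rceil$. For $1\le u<2\Delta$, let $b^e$ be the largest power of $b$ dividing $u$, and define

$$\pi(u)=u-b^e,\qquad I_u=[u,u^+)\cap[0,2\Delta),$$

where $u^+$ is the least multiple of $b^{e+1}$ above $u$. Put $\pi(0)=0$ and $I_0=[0,2\Delta)$. Define $(\nabla f)_u=f_u-f_{\pi(u)}$ for $u\ge1$, and $(\nabla f)_0=f_0$.

On $G'=\{0,\dots,2\Delta-1\}^d$, we apply $\nabla$ in every coordinate. A point $u\in G'$ has the box $I_u=\prod_iI_{u_i}$ and the set of *anchors* $A(u)=\prod_i\{u_i,\pi(u_i)\}$. Note that $(\nabla f)_u$ is a signed sum of the values of $f$ on $A(u)$.

The algorithm chooses $\sigma\in G$ uniformly and places $G$ inside $G'$ as $G+\sigma$. Call $u$ *heavy* if $A(u)$ meets $H+\sigma$. On the update $(R,w)$, we list all $u$ with $(\nabla\mathbf 1_{R+\sigma})_u\ne0$ and query their anchors. For each heavy $u$ in the list, we send the rectangle $(I_u-\sigma)\cap G$ with weight $w(\nabla\mathbf 1_{R+\sigma})_u$ to the proxy stream.

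**Lemma 7.** *Each update causes at most $(4k)^d$ queries and at most $(2k)^d$ proxy updates. With probability at least $0.99$, the resulting vector is a $10(4kb)^d$-proxy.*

Since $b\le4\Delta^{1/k}$, we have $(4kb)^d\le L^5n^{1/k}$. Theorem 3 now yields a trade-off between queries and space.

**Theorem 8.** *Given an $h$-oracle and $1\le k\le\ell+1$, rectangle $F_p$ on signed streams can be solved with probability at least $4/5$ using $(4k)^d$ queries and $\widetilde O(1)$ time per rectangle. The space and reporting time are $\widetilde O(n^{p/k}h^{1-2/p})$. For $k=\ell+1$ they are $\widetilde O(h^{1-2/p})$.*

**Corollary 9.** *For every $\gamma>0$ there is $C=C(p,\gamma)$ such that, for all $\Delta$ and $d$, rectangle $F_p$ on signed streams can be solved in $n^{1/2-1/p+\gamma}\,\mathrm{poly}(1/\epsilon)$ bits with $C^d$ queries to the exact oracle per rectangle.*

## 6 Lower Bounds

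We consider an algorithm with $S$ bits of space and $Q$ queries per update, in one of two settings. The proofs are in Section D.

- **(a)** Streams are nonnegative and $Q\le1/100$. We put $N=n$ and $T=1$, and call each grid point a *cell*.
- **(b)** Streams are signed and $Q\le2^{d(1-1600/K)}/100$, where $K\ge4$ is a power of 2 with $\Delta\ge K\cdot\max\{K,2^{p/2}\}$. We put $N=(\Delta/K)^d$ and $T=2^d$, and divide $G$ into $N$ cubic cells of side $K$.

Let $t=\lceil10N^{1/p}\rceil$. In both settings, $N\ge\sqrt n$ and $T\le t^2$.

Each cell $i$ has an independent *gadget*. This is a marked point $\zeta_i$, together with $T$ rectangles $R_{i,s}$ and signs $\chi_{i,s}$ such that $\sum_s\chi_{i,s}\mathbf 1_{R_{i,s}}=\mathbf 1_{\{\zeta_i\}}$. In setting (a), the only rectangle is the cell itself.

In setting (b), first let $d=1$. Choose $\zeta\in\{0,\dots,K-1\}$, then $r\in\{0,\dots,K\}\setminus\{\zeta,\zeta+1\}$, and a bit $\rho$, each uniformly. For $s\in\{0,1\}$, take the signed interval

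$$(-1)^{\rho\oplus s}\left(\mathbf 1_{[\zeta+(\rho\oplus s),\,\infty)}-\mathbf 1_{[r,\,\infty)}\right).$$

These two signed intervals add up to $\mathbf 1_{\{\zeta\}}$. For general $d$, make independent choices in the $d$ coordinates and take tensor products, indexed by $s\in\{0,1\}^d$.

Cell $i$ also has a weight $a_i=b_i+\xi_i$, where $b_i$ is uniform on $\{-t,\dots,t-1\}$ and $\xi_i$ is a fair bit, all independent. The law of $a_i$ is symmetric about zero.

The hard stream has two phases. The *first phase* has $T$ rounds, and round $s$ consists of the updates $(R_{i,s},\chi_{i,s}a_i)$ for all cells $i$. The *second phase*, specified in Section D, has one point update per cell. Thus $m\le2TN$.

The first lemma says that few marked points are queried in the first phase.

**Lemma 10.** *Fix the oracle's answers, the algorithm's random string and initial state, and the gadgets of a set $E$ of at most $N/2$ cells. For a uniformly random cell $i\notin E$, the probability that $\zeta_i$ is queried in the first phase is at most $0.09+2TS/N$.*

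The second is a one-way form of the $\ell_\infty$ argument of Bar-Yossef et al. (2004). We write $b_{-i}$ for the list of all $b_{i'}$ with $i'\ne i$.

**Lemma 11.** *Let $\Pi$ be a function of $a$ with at most $2^C$ values. Let $i$ be independent and uniform in a set of at least $N/2$ cells. Suppose a randomized rule maps $(i,\Pi,b_{-i})$ to a list of at most $t/2$ integers. Then the list contains $a_i$ with probability at most $1/4+3t\sqrt{C/N}$.*

An algorithm with preprocessing could find a lone heavy point in advance. We therefore add heavy decoys, and show that a typical heavy cell is treated almost exactly like a light one until its marked point is queried.

**Theorem 12.** *In setting (a) or (b), suppose that an algorithm with the exact oracle outputs $(1\pm0.1)\|x\|_p^p$ with probability at least $2/3$. Then $S=\Omega(N^{1-2/p})$. If preprocessing is allowed, then $S=\Omega(\min\{\sqrt n,N^{1-2/p}\})$. The constants depend only on $p$.*

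For fixed $d$, choosing a constant $K\ge1600d$ permits $Q=2^d/200$ and gives $N=\Omega(n)$. Both bounds are then tight up to logarithmic factors, already for $Q=0$. The first is matched by Corollary 4. For the second, one can alternatively store $H$ in $O(\sqrt n\log n)$ bits and run Theorem 8 on the stored copy.

For arbitrary $d$, choose $K=2^{12}$. If $0<\gamma<\min\{1/p,\,1/2-1/p\}$ and $\Delta$ exceeds a constant depending on $p$ and $\gamma$, then space $O(n^{1/2-1/p+\gamma})$ requires $\Omega(2^{0.6d})$ queries per rectangle. By Corollary 9, the number required is $2^{\Theta(d)}$. We do not determine the base of this exponential.

**Corollary 13.** *Let $2<p\le2.1$, $\epsilon=0.1$ and $\Delta=2^{25}$. No algorithm for signed rectangle $F_p$ uses both $n^{1/2-1/p}\,\mathrm{poly}(d)$ space and $n^{1/2-1/p}\,\mathrm{poly}(d)$ queries per rectangle to the exact oracle, even with preprocessing.*

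## A Omitted Proofs in Section 3

*Proof of Lemma 2.* The one-dimensional Haar basis consists of the constant $1$ and, for each dyadic interval of length at least 2, the function equal to $1$ on its left half and $-1$ on its right half. The tensor products $\psi$ of these functions form an orthogonal basis of $\mathbb R^G$. Each $\psi$ takes the values $\pm1$ on a dyadic box $\operatorname{supp}\psi$, and each point lies in exactly $L$ supports. Write $f=\sum_\psi c_\psi\psi$. Then every $nc_\psi$ is an integer, and

$$\|f\|_2^2=\sum_\psi|\operatorname{supp}\psi|\,c_\psi^2 .$$

Let $c^V$ agree with $c$ on those $\psi$ whose support meets $V$, and vanish elsewhere. We maintain the sketch of Lemma 1 for $nc^V$. An interval is orthogonal to all but at most $2\ell+1$ one-dimensional basis functions. Hence a rectangle changes at most $(2\ell+1)^d\le L^2$ coefficients, and these can be computed from its endpoints. A dyadic box is an affine subspace of $\mathbb F_2^{\log n}$. By Gaussian elimination we can test whether it meets $V$ in $\mathrm{polylog}(n)$ time, and list the intersection in $\mathrm{polylog}(n)$ time per point. This gives the update time.

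To report, recover the estimate $\tilde c$ of $c^V$. List the pairs $(\psi,u)$ with $\tilde c_\psi\ne0$ and $u\in V\cap\operatorname{supp}\psi$, in decreasing order of $|\tilde c_\psi|$, and stop after at most $B$ pairs. Set $\tilde f_u=\sum_\psi\tilde c_\psi\psi(u)$ for every listed point $u$, and $\tilde f_u=0$ otherwise. This takes $\widetilde O(B)$ time.

For the error, let

$$W=\sum_\psi|V\cap\operatorname{supp}\psi|\,c_\psi^2,\qquad e=\sqrt{W/B}.$$

We have $\mathbb E W=q\|f\|_2^2$ and $\|c^V\|_2^2\le W$. So with probability at least $1-2\delta$, both $W\le q\|f\|_2^2/\delta$ and $\|\tilde c-c^V\|_\infty\le e$ hold. Assume that they do.

If $u\in V$, then $c^V_\psi=c_\psi$ for all $L$ basis functions whose supports contain $u$. A listed point therefore has error at most $Le$. A pair with $|\tilde c_\psi|>2e$ has $c_\psi^2>W/B$. By the definition of $W$ there are fewer than $B$ such pairs, so all of them are listed. Hence an unlisted point $u\in V$ has $|c_\psi|\le3e$ for all its basis functions, and $|f_u|\le3Le$. $\square$

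*Proof of Theorem 3.* Let $z$ be the proxy. If $x=0$, then $z=0$ and the algorithm below outputs zero. Otherwise we normalize $\|x\|_p=1$ in the analysis. Put

$$\eta=\frac{\epsilon}{8p},\qquad r=2\lceil500/\epsilon^2\rceil,\qquad\kappa=\lceil\log(100n/\epsilon)\rceil .$$

For $1\le i\le r$, choose independent random affine maps $g_i:G\to\mathbb F_2^\kappa$. Read their values as integers and define

$$U_{u,i}=\frac{g_i(u)+1}{2^\kappa},\qquad X_{u,i}=\frac{|x_u|}{U_{u,i}^{1/p}}.$$

The variables $U_{u,i}$ are pairwise independent. Let $Y$ be the $(r/2)$-th largest of the $X_{u,i}$.

For $y\ge1$, the number of pairs with $X_{u,i}^p\ge y$ has mean in $[r/y-rn2^{-\kappa},\,r/y]$ and variance at most $r$. This mean is at most $r/2-\epsilon r/5$ for $y=2+\epsilon$, and at least $r/2+\epsilon r/5$ for $y=2-\epsilon$. By Chebyshev's inequality, $2-\epsilon\le Y^p\le2+\epsilon$ with probability at least $1-50/(\epsilon^2r)\ge0.95$.

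Suppose that every $X_{u,i}$ is estimated to within $\eta$. The $(r/2)$-th largest estimate $\tilde Y$ then satisfies $|\tilde Y-Y|\le\eta\le\eta Y$, and hence $\tilde Y^p/2\in[1-\epsilon,1+\epsilon]$. This is our output.

It remains to obtain the estimates. For $q=2^{-j}$ with $0\le j\le\kappa$, the set $V_{i,q}=\{u:U_{u,i}\le q\}$ is the zero set of the leading $j$ bits of $g_i$. It is therefore an affine sample of rate $q$. For the pair $(u,i)$ we use the $q$ with $q/2<U_{u,i}\le q$. It suffices to estimate $x$ on each $V_{i,q}$ with error at most $(\eta/2)q^{1/p}$. Put

$$\Phi=(4\Lambda/\eta)^p,\qquad\delta=\frac1{40r(\kappa+1)},\qquad B=\left\lceil(12L/\eta)^2\,\delta^{-1}\,\Phi\,h^{1-2/p}\right\rceil .$$

Run SampledHaar on $V_{i,q}$ with $f=x$ if $q<\Phi h/n$, and with $f=z$ otherwise. All the sketches succeed with probability at least $0.95$. In both cases,

$$q^{1-2/p}\|f\|_2^2\le\Phi h^{1-2/p}.$$

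For $f=x$ this follows from $\|x\|_2^2\le n^{1-2/p}$, and for $f=z$ from Definition 1. Lemma 2 therefore estimates $f$ to within $(\eta/4)q^{1/p}$. When $f=z$, the additional error is

$$\|x-z\|_\infty\le\Lambda(h/n)^{1/p}\le(\eta/4)q^{1/p}.$$

There are $\widetilde O(1)$ sketches, each with at most $B$ nonzero estimates, so the space and time bounds follow. $\square$

## B Omitted Proofs in Section 4

*Proof of Lemma 5.* We may assume $x\ne0$. Define the symmetric matrix

$$\Gamma_{uv}=\prod_{i=1}^d\frac1{1+|u_i-v_i|}.$$

Its row sums are at most $(1+2\ln\Delta)^d\le L^2$, so its operator norms on $\ell_2$ and $\ell_\infty$ are at most $L^2$. A rectangle containing both $u$ and $v$ has $1/|R|\le\Gamma_{uv}$. Since all $w_R\ge0$, for every $A\subseteq G$ and $u\in G$ we have

$$\sum_{R\ni u}w_R\Pr\{P_R\in A\}\le2\sum_{v\in A}\ \sum_{R\ni u,v}\frac{w_R}{|R|}\le2\sum_{v\in A}\Gamma_{uv}\,x_v .\tag{1}$$

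We first bound $\|z\|_2$. Taking $A=H$ in (1) gives $\|\mathbb Ez\|_2\le2L^2\|x_H\|_2$. By pairwise independence,

$$\sum_u\mathbf{Var}[z_u]\le\sum_Rw_R^2\,|R|\cdot\frac{2|R\cap H|}{|R|}=2\sum_{v\in H}\sum_{R\ni v}w_R^2\le2\|x_H\|_2^2 .$$

Thus $\mathbb E\|z\|_2^2\le6L^4\|x_H\|_2^2$. By the inequalities of Markov and Hölder, $\|z\|_2\le25L^2h^{1/2-1/p}\|x\|_p$ with probability at least $0.99$.

Next, fix $u$ and write

$$Y=\frac{x_u-z_u}{\tau}=\sum_{R\ni u}Y_R,\qquad Y_R=\frac{w_R}{\tau}\,\mathbf 1\{P_R\notin H\}.$$

If $P_R\notin H$, then $w_R\le x_{P_R}\le\tau$. Hence $0\le Y_R\le1$. Taking $A=G\setminus H$ in (1) gives $\mathbb EY\le2L^2$.

The $Y_R$ are $k_0$-wise independent, where $k_0=\lceil\log(100n)\rceil\le4L$. For $j<k_0$, expand $Y^{j+1}$ into monomials. The last factor of a monomial either repeats one of the first $j$ factors, in which case we bound it by 1, or is independent of them. This shows that $\mathbb EY^{j+1}\le(j+\mathbb EY)\,\mathbb EY^j$, and so $\mathbb EY^{k_0}\le(k_0+2L^2)^{k_0}\le(4L^2)^{k_0}$. Therefore

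$$\Pr\{Y>8L^2\}\le2^{-k_0}\le\frac1{100n}.$$

A union bound over $u$ completes the proof. $\square$

## C Omitted Proofs in Section 5

*Proof of Lemma 7.* First let $d=1$. Numbers below $2\Delta$ have at most $k$ digits in base $b$, and $\pi$ decrements the lowest nonzero digit. The path $v,\pi(v),\pi^2(v),\dots,0$ therefore has at most $1+k(b-1)\le kb$ elements.

A number $u\ge1$ whose lowest nonzero digit is in position $e$ lies on this path exactly when $v$ agrees with $u$ above position $e$ and has at least as large a digit in position $e$. This is the condition $v\in I_u$. Telescoping along the path gives

$$f=\sum_u(\nabla f)_u\mathbf 1_{I_u}.\tag{2}$$

Now let $f=\mathbf 1_{[\alpha,\beta)}$. For $u\ge1$, $(\nabla f)_u\ne0$ requires $\pi(u)<\alpha\le u$ or $\pi(u)<\beta\le u$. Each condition has at most one solution for each $e\in\{0,\dots,k-1\}$. Also, $(\nabla f)_0\ne0$ requires $\alpha=0$, and then the first condition has no solution. So $\nabla f$ has at most $2k$ nonzero entries.

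By taking tensor products, (2) holds in dimension $d$, each point lies in at most $(kb)^d$ boxes $I_u$, and a rectangle has at most $(2k)^d$ nonzero coefficients. Each coefficient has at most $2^d$ anchors. This proves the first claim.

Let $x'$ be $x$ shifted by $\sigma$ and extended by zero to $G'$. Whether $u$ is heavy does not depend on the current update. Hence the proxy stream produces

$$z_v=\sum_{u\text{ heavy}}(\nabla x')_u\,\mathbf 1_{I_u}(v+\sigma).$$

If $u$ is not heavy, then $|(\nabla x')_u|\le2^d\tau$. By (2), $\|x-z\|_\infty\le(2kb)^d\tau$.

For the $\ell_2$ bound, apply Cauchy–Schwarz to the boxes containing a point, and again to the anchors of a box. This gives

$$\mathbb E\|z\|_2^2\le(2kb)^d\sum_{v\in G}\mu_vx_v^2,\qquad\text{where}\quad\mu_v=\mathbb E\sum_{u\text{ heavy}:\ v+\sigma\in A(u)}|I_u| .$$

For fixed $u$ and $v$ we have $\Pr\{v+\sigma\in A(u)\}\le2^d/n$. Moreover, $\sum_u|I_u|\le2^dn(kb)^d$. Thus, with $\mu=(4kb)^d$,

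$$\mu_v\le\mathbb E\sum_{u:\ v+\sigma\in A(u)}|I_u|\le\mu .\tag{3}$$

Summing the second inequality of (3) over $v\in H$ gives $\mathbb E\sum_{u\text{ heavy}}|I_u|\le h\mu$. Consequently $\sum_v\mu_v\le2^dh\mu$. By Hölder's inequality,

$$\sum_v\mu_vx_v^2\le\Big(\sum_v\mu_v\Big)^{1-2/p}\Big(\sum_v\mu_v|x_v|^p\Big)^{2/p}\le2^d\mu\,h^{1-2/p}\|x\|_p^2 .$$

So $\mathbb E\|z\|_2^2\le\mu^2h^{1-2/p}\|x\|_p^2$, and Markov's inequality finishes the proof. $\square$

*Proof of Corollary 9.* Let $k=\lceil2p/\gamma\rceil$, and let the factor hidden in Theorem 8 be $O((L/\epsilon)^c)$. Choose $\Delta_0$ so that $\Delta\ge\Delta_0$ implies $k\le\ell+1$ and $(\ell+1)^c\le\Delta^{\gamma/2}$. For such $\Delta$, Theorem 8 gives the claim with $(4k)^d$ queries.

For $\Delta<\Delta_0$, query every point of each rectangle, at a cost of at most $\Delta_0^d$ queries. This yields point streams for $x$ and $x_H$. Regard the grid as one-dimensional with side $n$, and apply Theorem 3 with $z=x_H$. The hidden factor is then $\mathrm{poly}(\epsilon^{-1}\log n)$. $\square$

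## D Omitted Proofs in Section 6

Let $\mathrm{hel}$ denote the Hellinger distance, a metric defined by $\mathrm{hel}^2(P,P')=1-\sum_y\sqrt{P(y)P'(y)}$. We use two standard inequalities; see Bar-Yossef et al. (2004). If $\xi$ is a fair bit and $\Pi$ has conditional laws $P_0$ and $P_1$ given $\xi$, then

$$\tfrac12\,d_{\mathrm{TV}}(P_0,P_1)^2\le\mathrm{hel}^2(P_0,P_1)\le I(\xi;\Pi).\tag{4}$$

*Proof of Lemma 10.* In setting (a) there are at most $2QN$ queries and at least $N/2$ choices of $i$. The probability is therefore at most $4Q\le0.04$.

In setting (b), use coordinates relative to the cell. Call a side $[\alpha,\beta)$ of a gadget rectangle *generic* if $\alpha\ge1$, $\beta\le K-1$ and $\beta-\alpha\ge2$. In a given round, a generic side arises from exactly four triples $(\zeta,r,\rho)$. They are equally likely, and their values of $\zeta$ are the distinct numbers $\alpha-1,\alpha,\beta-1,\beta$.

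Put $\theta=800d/K$ and $\nu=4^{\theta-d}$. Call a rectangle *opaque* if at most $\theta$ of its sides are not generic. Conditioned on an opaque value of $R_{i,s}$, the marked point $\zeta_i$ takes any given value with probability at most $\nu$.

In one coordinate, both possible sides are generic unless $\zeta\in\{0,K-1\}$ or $r\in\{0,K,\zeta-1,\zeta+2\}$. This has probability at most $2/K+4/(K-1)\le8/K$. By Markov's inequality, all $T$ rectangles of a cell are opaque with probability at least $0.99$.

Fix a round $s$ and condition on the updates of this round only. Since $a_i$ is symmetric, the visible weight $\chi_{i,s}a_i$ is independent of the gadget. So the points $\zeta_i$, $i\notin E$, remain independent, and each has its conditional law given $R_{i,s}$.

For each of the at most $2^S$ memory states $M$, the queries that the algorithm would make in this round when started from $M$ are now fixed. Let $q(M)$ be their number. Let $X(M)$ count the cells $i\notin E$ for which $R_{i,s}$ is opaque and $\zeta_i$ is among these queries. Then $X(M)$ is a sum of independent indicators, with mean at most $\nu q(M)$. It follows that $\mathbb E\,2^{X(M)}\le e^{\nu q(M)}\le2^{2\nu q(M)}$. By Jensen's inequality,

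$$\mathbb E\max_M\big(X(M)-2\nu q(M)\big)\le\log\sum_M\mathbb E\,2^{X(M)-2\nu q(M)}\le S .$$

This bound applies in particular to the state in which the algorithm actually begins the round. Remove the conditioning and sum over the rounds. The expected total count is at most

$$TS+2\nu Qm\le TS+4\nu QTN\le TS+0.04N,$$

because $\nu T=2^{-d(1-1600/K)}$. Divide by $N/2$, and add $0.01$ for the event that cell $i$ has a rectangle that is not opaque. $\square$

*Proof of Lemma 11.* The bits $\xi_i$ are independent given $b=(b_1,\dots,b_N)$. Hence $\sum_iI(\xi_i;\Pi\mid b)\le I(\xi;\Pi\mid b)\le C$, and the term for our random $i$ has expectation at most $2C/N$.

Given $i$ and $b_{-i}$, let $P_v$ be the law of $\Pi$ when $a_i=v$. Since $b_i$ is uniform on $2t$ values, (4) gives

$$\mathbb E\sum_{v=-t}^{t-1}\mathrm{hel}^2(P_v,P_{v+1})\le\frac{4tC}N .$$

Every $v\in[-t,t]$ is at most $t$ steps from $0$. The triangle inequality and Cauchy–Schwarz give $\mathbb E\max_v\mathrm{hel}^2(P_v,P_0)\le4t^2C/N$. Using (4) again,

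$$\mathbb E\max_vd_{\mathrm{TV}}(P_v,P_0)\le3t\sqrt{C/N}.$$

Replacing $\Pi$ by a fresh sample from $P_0$ changes the success probability by at most this amount. After the replacement, the list is independent of $a_i$. Each value of $a_i$ has probability at most $1/(2t)$, so the list then contains $a_i$ with probability at most $1/4$. $\square$

*Proof of Theorem 12.* Put

$$C_0=10^{-4}N/t^2=\Omega(N^{1-2/p}),\qquad D_0=\left\lfloor\min\left\{C_0,\ \frac{\sqrt n}{100\cdot5^p}\right\}\right\rfloor .$$

We may assume $D_0\ge1$, since otherwise $N$ is bounded by a constant depending on $p$. We may also assume $S\le C_0$, since otherwise both claims hold. Set $(D,S_0)=(1,0)$ without preprocessing, and $(D,S_0)=(D_0,S)$ with preprocessing. In either case, the state $M_0$ before the first update takes at most $2^{S_0}$ values for a fixed random string. We shall prove that $S_0\ge D/30$. This is a contradiction in the first case, and the desired bound in the second.

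**The instance.** Choose distinct cells $c_1,\dots,c_D$ and labels $\lambda\in\{0,1\}^D$ uniformly at random. The oracle is

$$H(\lambda)=\{\zeta_{c_j}:\lambda_j=1\}.$$

Let $y=\lceil4tn^{-1/(2p)}\rceil$. Since $N\ge\sqrt n$, we have $tn^{-1/(2p)}\ge10$ and hence $y+1\le5tn^{-1/(2p)}$. For a *target* $j$ with $\lambda_j=1$, the second phase adds to each $\zeta_i$ the weight

$$\begin{cases}2t&\text{if }i=c_j,\\ y-b_i&\text{if }i=c_{j'}\text{ for some }j'\ne j\text{ with }\lambda_{j'}=1,\\ -b_i&\text{otherwise.}\end{cases}$$

The final vector has one entry $X=a_{c_j}+2t\in[t,3t]$, fewer than $D$ decoy entries in $\{y,y+1\}$, and at most $N$ further entries equal to 1. The rest are zero. In setting (a) all updates are points, so the stream is nonnegative.

Both $D(y+1)^p$ and $N$ are at most $0.01t^p$. Therefore

$$X^p\le\|x\|_p^p\le1.02X^p\qquad\text{and}\qquad1<\frac{\|x\|_p^p}{\sqrt n}<\min\{y^p,X^p\}.$$

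Thus $H(\lambda)$ is the exact oracle for this stream.

Call an output $Z$ *good* if $0.9X^p\le Z\le1.122X^p$. Every correct output is good. Two values of $X$ for which the same $Z$ is good have ratio at most $(1.122/0.9)^{1/2}<9/8$. Hence any $Z$ is good for at most $t/3+1\le t/2$ values of $a_{c_j}$.

**Choosing the target.** Let $\omega$ consist of the cells $c_1,\dots,c_D$, the gadgets, $b$, $\xi$ and the random string. Given $\omega$ and $M_0$, the first phase is a decision tree on $\lambda$, which reads $\lambda_j$ when $\zeta_{c_j}$ is first queried. Let $J$ be the set of indices it reads, and let $M_1$ be the state at the end of the phase. None of this depends on the target.

Extend the tree so that it goes on to read all remaining labels in increasing order. Let $\mathcal V_j$ consist of $\omega$, $M_0$ and the node at which $\lambda_j$ is read. The entropy of the leaf reached is a sum over internal nodes, in which each node contributes the probability of reaching it times the conditional entropy of the bit read there. Grouping the nodes by the index they read gives

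$$\sum_{j=1}^D\mathsf H(\lambda_j\mid\mathcal V_j)=\mathsf H(\lambda\mid\omega,M_0)\ge D-S_0 .$$

We fix an index $j$ with $I(\lambda_j;\mathcal V_j)\le S_0/D$ as the target. By (4), the laws of $\mathcal V_j$ given $\lambda_j=0$ and given $\lambda_j=1$ are within total variation distance $\sqrt{2S_0/D}$.

**A decoder.** The decoder receives the cells $c_1,\dots,c_D$, the gadgets, the random string, and $M_0$, $J$, $\lambda_J$, $M_1$ and $b_{-c_j}$. It draws $\lambda'$ uniformly from the label vectors that have $\lambda'_j=1$, agree with $\lambda$ on $J$, and lead to the initial state $M_0$. If there is no such vector, it outputs zero. Otherwise it resumes the algorithm from $M_1$, using the oracle $H(\lambda')$ and the second phase defined by $\lambda'$ and $j$, and returns the algorithm's output.

Let $\mathcal A$ be the event that $j\in J$ or that the decoder's output is good.

For fixed $\omega$, all label vectors that lead to $M_0$ and agree with $\lambda$ on $J$ produce the same first phase. So, conditioned on $\lambda_j=1$ and on $(\omega,M_0,J,\lambda_J)$, the vectors $\lambda$ and $\lambda'$ have the same law. Correctness of the algorithm gives $\Pr\{\mathcal A\mid\lambda_j=1\}\ge2/3$.

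The variable $\mathcal V_j$ determines $a_{c_j}$ and whether $j\in J$. If $j\notin J$, it also determines the decoder's input. Thus $\mathcal A$ depends only on $\mathcal V_j$ and the decoder's fresh randomness, and

$$\Pr\{\mathcal A\mid\lambda_j=0\}\ge\frac23-\sqrt{2S_0/D}.\tag{5}$$

**When the target is light.** Condition on a value of $\lambda$ with $\lambda_j=0$, on the random string, and on the cells $c_{j'}$, $j'\ne j$, together with their gadgets. This fixes the oracle and $M_0$. The cell $c_j$ is uniform among the remaining $N-D+1\ge N/2$ cells, and it is independent of the gadgets, the weights and the execution of the first phase. By Lemma 10, $j\in J$ with probability at most $0.09+2TS/N$.

Now fix the remaining gadgets as well. Then $\Pi=(J\setminus\{j\},M_1)$ is a function of $a$ alone, with at most $2^{D+S}$ values. When $j\notin J$, the decoder's input is determined by $(c_j,\Pi,b_{-c_j})$. Apply Lemma 11 to the list of values of $a_{c_j}$ for which its output is good. Adding the two bounds,

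$$\Pr\{\mathcal A\mid\lambda_j=0\}\le0.09+\frac{2TS}N+\frac14+3t\sqrt{\frac{D+S}N}<0.4,$$

where we used $T\le t^2$ and $D,S\le10^{-4}N/t^2$. Comparing with (5) gives $\sqrt{2S_0/D}>4/15$, and hence $S_0\ge D/30$. $\square$

*Proof of Corollary 13.* Let $\alpha=1/2-1/p$, so that $0<\alpha\le1/42$, and take $K=2^{12}$. The algorithm would use $2^{25\alpha d}\,\mathrm{poly}(d)$ space and queries per update. Since $25\alpha<0.6<1-1600/K$, setting (b) applies for all large $d$. Here $N=2^{13d}$, so Theorem 12 requires $\Omega(2^{26\alpha d})$ bits of space, a contradiction. $\square$
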